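# A Short Proof That Benson's Outer Approximation Algorithm Generates All Efficient Extreme Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson proved that, for a multiple objective linear program with a nonempty, compact feasible polyhedron, his Outer Approximation Algorithm stops after finitely many iterations and yields exactly the efficient extreme points of the outcome set. We give a short proof of this theorem for the original algorithm, executed exactly, with arbitrary choices of vertices and of dual optimal solutions. A single identity shows both that the cuts are valid and that no two of them have the same pattern of zeros in their dual variables and slacks. The proof uses neither faces nor the fact that a projection of a polyhedron is a polyhedron. The output is identified by viewing the target set as a union of boxes.

**Key words:** Complementary slackness, Efficient extreme point, Finite termination, Multiple objective linear programming, Outer approximation

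## 1. Introduction and motivation

Let $C$ be a $p\times n$ matrix and let $X\subseteq\Re^n$ be a nonempty, compact polyhedron. The multiple objective linear program

$$\text{(MOLP)}\qquad \text{VMAX}:\ Cx,\quad\text{s.t. } x\in X$$

asks for the points of the *outcome set* $Y^==\{Cx\mid x\in X\}$ at which no coordinate can be raised without lowering another. Such points are called *efficient*. Benson's Outer Approximation Algorithm [1] finds the efficient extreme points of $Y^=$ by cutting a simplex down to an auxiliary set $Y\supseteq Y^=$. Many later methods descend from it; see, e.g., Ehrgott et al. [2], Hamel et al. [3] and Csirmaz [4].

The main theorem of [1] has two parts. The algorithm reaches $Y$ after finitely many cuts [1, Theorem 3.1], and a coordinate test then selects the efficient extreme outcomes from the vertices of $Y$ [1, Theorem 3.2]. The original proof needs the polyhedrality of $Y$, a study of its efficient points and weakly efficient faces, and two pairs of dual linear programs. It also imports a theorem of [5] that exposes each efficient extreme point by a strictly positive weight vector. Later authors have shortened both parts.

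For the first part, the shortest arguments known to us are those of Hamel et al. [3, Proposition 4.2 and Theorem 4.5], for a variant of the algorithm, and of Csirmaz [4, Theorem 6], for an oracle version. Both observe that each new boundary point lies on none of the earlier cutting hyperplanes, and conclude that each cut touches a new face. They therefore rely on the finiteness of the set of faces of a polyhedron. For problem (MOLP) they also rely on the projection theorem for polyhedra, or an equivalent, because the target set is given only as a projection.

For the second part, Burton and Ozlen [6, Lemma 4.1] use the fact that an efficient set is a union of faces. Bachtler [7, Lemma 2.1] records an elementary folklore proof for the unbounded set obtained by adding an orthant to the outcome set; see also [3, Proposition 4.3]. To obtain Benson's statement from it, one must still pass to the truncated set $Y$.

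In this article, we remove the projection theorem and faces from the proof altogether. We keep the observation of [3, 4] about earlier cuts. However, we write the weak duality inequality, which is needed in any case to validate the cuts, as an identity. This identity shows that the points at which a cut touches $Y$ depend only on which of $n+p$ nonnegative numbers are zero. Termination follows by the pigeonhole principle. For the second part, one inclusion is the folklore argument recorded in [7]. The other reduces to the remark that a box has only one corner strictly above its lowest corner.

The identity is the classical one behind complementary slackness, and counting dual objects is also an old idea. Benders [8] counts the extreme points and extreme rays of a fixed dual polyhedron, and an argument with optimal faces of Benders subproblems appears in [9, Appendix A.2]. Counting dual extreme points would not suffice here, since the algorithm accepts any dual optimal solution, basic or not. Our contribution is the shorter route to Benson's theorem that these familiar tools provide.

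Section 2 proves two short propositions about the cuts. Section 3 states the algorithm and proves both parts of the theorem. Section 4 contains concluding remarks.

## 2. Theoretical prerequisites

Throughout, $X=\{x\in\Re^n\mid Ax=b,\ x\geqslant0\}$ is nonempty and compact, with $A\in\Re^{m\times n}$ and $b\in\Re^m$. Vector inequalities, strict or not, hold in every coordinate, and $e\in\Re^p$ is the vector of ones. The points of the compact convex set $Y^=$ are called *outcomes*. An outcome $y$ is *efficient* if the only outcome $z\geqslant y$ is $y$ itself, and *weakly efficient* if there is no outcome $z>y$.

As in [1], fix $\hat y\in\Re^p$ with $\hat y<z$ for every outcome $z$. Write $[\hat y,z]$ for the box $\{y\mid\hat y\leqslant y\leqslant z\}$, and put

$$Y=\{y\in\Re^p\mid \hat y\leqslant y\leqslant Cx\text{ for some }x\in X\}=\bigcup_{z\in Y^=}[\hat y,z].\tag{1}$$

The set $Y$ contains $Y^=$. It is compact and convex, being a projection of the compact convex set $\{(x,y)\mid x\in X,\ \hat y\leqslant y\leqslant Cx\}$. Its interior contains the nonempty interior of each box in (1), and each of its interior points satisfies $y>\hat y$.

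We use three textbook facts, each of which already underlies a step of the algorithm.

* **(F1)** A compact convex subset of $\Re^p$ is the convex hull of its extreme points [10, Corollary 18.5.1].
* **(F2)** A segment from an interior point of a closed convex set to a point outside the set meets the boundary exactly once, and not at an endpoint; see [10, Theorem 6.1].
* **(F3)** If a linear program has an optimal solution, then so does its dual, and the optimal values agree [11, Section 7.4].

The cuts come from the following pair of dual linear programs, defined for $w\in\Re^p$:

$$
\begin{aligned}
(Q_w)\quad&\max\ t, &&\text{s.t. } Cx-et\geqslant w,\quad Ax=b,\quad x\geqslant0,\quad t\geqslant0;\\
(QD_w)\quad&\min\ \langle b,v\rangle-\langle u,w\rangle, &&\text{s.t. } A^Tv-C^Tu\geqslant0,\quad \langle e,u\rangle\geqslant1,\quad u\geqslant0.
\end{aligned}
$$

The constraints of $(QD_w)$ do not involve $w$. Call a pair $(u,v)$ that satisfies them *dual feasible*. Its *cut function* is

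$$h(y)=\langle b,v\rangle-\langle u,y\rangle,$$

and its *pattern* is the set of positions of the positive entries in the nonnegative vector

$$d=(A^Tv-C^Tu,\ u)\in\Re^{n+p}.$$

PROPOSITION 2.1. *The cut function of a dual feasible pair is nonnegative on $Y$ and positive on $\operatorname{int}Y$. Its set of zeros in $Y$ depends only on the pattern of the pair.*

*Proof.* Given $y\in Y$, fix $x\in X$ with $y\leqslant Cx$, and put $s=(x,\ Cx-y)\geqslant0$. Since $Ax=b$, every dual feasible pair satisfies

$$h(y)=\langle A^Tv-C^Tu,\ x\rangle+\langle u,\ Cx-y\rangle=\langle d,s\rangle.\tag{2}$$

Hence $h(y)\geqslant0$, with equality exactly when $s$ vanishes on the pattern. Since $u\neq0$, the affine function $h$ has no local minimum, so it cannot vanish in $\operatorname{int}Y$. □

PROPOSITION 2.2. *Let $w$ be a boundary point of $Y$ with $w>\hat y$. Then $(QD_w)$ has an optimal solution, and the cut function of every optimal solution vanishes at $w$.*

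*Proof.* Since $w\in Y$, problem $(Q_w)$ has a feasible solution with $t=0$. One with $t>0$ would give $\hat y<w<Cx$, and hence $w\in\operatorname{int}Y$. The optimal value is therefore $0$. The objective function of $(QD_w)$ is $h(w)$, so (F3) gives both claims. □

## 3. The outer approximation algorithm

Let $V(S)$ denote the set of vertices, or extreme points, of a polytope $S$. Put $\beta=\max\{\langle e,y\rangle\mid y\in Y\}$ and

$$S^0=\{y\in\Re^p\mid y\geqslant\hat y,\ \langle e,y\rangle\leqslant\beta\}.$$

By definition, $S^0\supseteq Y$. With $\delta=\beta-\langle e,\hat y\rangle>0$, the set $S^0$ is the image of the standard simplex $\{\alpha\geqslant0\mid\langle e,\alpha\rangle\leqslant1\}$ under $\alpha\mapsto\hat y+\delta\alpha$. Its vertices are thus $\hat y$ and $\hat y+\delta e^i$, $i=1,\dots,p$, where $e^i$ is the $i$th unit vector.

The following is the algorithm of [1]. All steps are understood to be performed exactly.

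*Outer approximation algorithm*

*Initialization step.* Pick any $\bar p\in\operatorname{int}Y$, and start iteration $0$ with $S^0$ and $V(S^0)$.

*Iteration $k$, $k\geqslant0$.*

*Step $k1$.* Stop if $V(S^k)\subseteq Y$. Otherwise pick any $y^k\in V(S^k)\setminus Y$.

*Step $k2$.* Locate the boundary point of $Y$ of the form $w^k=\lambda_ky^k+(1-\lambda_k)\bar p$ with $0<\lambda_k<1$.

*Step $k3$.* Pick any optimal solution $(u^k,v^k)$ of $(QD_{w^k})$, let $h_k$ be its cut function, and put $S^{k+1}=\{y\in S^k\mid h_k(y)\geqslant0\}$.

*Step $k4$.* Compute $V(S^{k+1})$ and start iteration $k+1$.

THEOREM 3.1. *The algorithm is well defined. Whatever choices are made, it stops in some iteration $K\leqslant2^{n+p}$, and $S^K=Y$.*

*Proof.* Suppose that iteration $k$ is reached. By Proposition 2.1, the polytope $S^k$ contains $Y$. If the algorithm stops here, then (F1) and the convexity of $Y$ give $S^k=Y$.

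Otherwise, $w^k$ exists and is unique by (F2). The point $y^k\in S^k$ satisfies the inequalities $y\geqslant\hat y$ and $h_j(y)\geqslant0$, $j<k$. The interior point $\bar p$ satisfies them strictly (for the cuts, by Proposition 2.1). Hence

$$w^k>\hat y\qquad\text{and}\qquad h_j(w^k)>0\quad\text{for all }j<k.\tag{3}$$

By Proposition 2.2, Step $k3$ can be carried out, and $h_k(w^k)=0$. Thus $h_k$ has a zero in $Y$ that no earlier $h_j$ has. By Proposition 2.1, the pattern of $(u^k,v^k)$ differs from all earlier patterns. There are at most $2^{n+p}$ patterns, so at most $2^{n+p}$ cuts are made. □

THEOREM 3.2. *At termination, $E=\{y\in V(S^K)\mid y>\hat y\}$ is the set of all efficient extreme points of $Y^=$.*

*Proof.* By Theorem 3.1, $V(S^K)$ is the set of extreme points of $Y$.

Let $y\in E$, and let $z$ be any outcome with $z\geqslant y$. By (1), at least one exists. Since $y\in[\hat y,z]\subseteq Y$, the point $y$ is extreme in this box, so $y_i\in\{\hat y_i,z_i\}$ for each $i$. As $y>\hat y$, we get $y=z$. Hence $y$ is an efficient outcome. It is extreme in $Y^=$ because $Y^=\subseteq Y$.

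Conversely, let $y$ be an efficient extreme point of $Y^=$. Then $y\in Y$ and $y>\hat y$. Suppose that $y=\frac12(y'+y'')$ with $y',y''\in Y$, and choose outcomes $z'\geqslant y'$ and $z''\geqslant y''$. The outcome $\frac12(z'+z'')$ is at least $y$, so it equals $y$ by efficiency. This forces $y'=z'$ and $y''=z''$. Since $y$ is extreme in $Y^=$, it follows that $y'=y''=y$. Hence $y\in E$. □

This completes the proof of Benson's theorem. The weakly efficient outcomes, which [1] obtains as a by-product, can also be read off from the final inequalities.

COROLLARY 3.1. *An outcome is weakly efficient if and only if at least one of the functions $\beta-\langle e,\cdot\rangle,\ h_0,\dots,h_{K-1}$ vanishes at it.*

*Proof.* By (1), an outcome $y$ fails to be weakly efficient exactly when $y+\epsilon e\in Y$ for some $\epsilon>0$. Since $Y=S^K$ and $y>\hat y$, this means that all the listed functions are nonnegative at some such point. Each of them is affine, nonnegative at $y$, and strictly decreasing in the direction $e$. The condition therefore holds exactly when none of them vanishes at $y$. □

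REMARK 3.1. The formula stated without proof in [1, Remark 3.1] omits the function $\beta-\langle e,\cdot\rangle$, which is needed. Take $X=\{x\in\Re^2\mid x_1+x_2=1,\ x\geqslant0\}$, $C=I$, $\hat y=(-1,-1)$ and $\bar p=(0,0)$. The algorithm makes only the cuts $y_1\leqslant1$ and $y_2\leqslant1$. These touch the segment $Y^=$ only at its endpoints, although the whole segment is efficient.

## 4. Conclusions

Benson's theorem follows from the identity (2), the strict inequalities (3) and the description (1) of $Y$ as a union of boxes. No assumption on rank, on nondegeneracy or on the choice of basic solutions is required.

The bound $2^{n+p}$ is crude, and we do not offer it as an improvement on bounds that count faces. The gain lies in what the proof requires. The earlier termination arguments are brief once $Y$ is known to be a polyhedron and its faces are available. Here the calculation that validates a cut also supplies the finite count, and the polyhedrality of $Y$ comes out as a consequence of $S^K=Y$.
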